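# BEYOND SQUARE-SUMMABLE STEP-SIZES: SHARP NON-CONVEX CONVERGENCE OF GAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GAME is an adaptive gradient method whose second-order estimate weights past gradients linearly. Its original non-convex guarantee is $O(1/\log T)$, and the known rate for such methods with step-size $\alpha/\sqrt t$ is $O(\log T/\sqrt T)$. The logarithm appears because the analysis allows noise to raise the loss by $\sum_t\alpha_t^2$. We determine the true order of this rise for every modulus of continuity $\omega$ of the Hessian, including the case where only the gradient is Lipschitz. The worst-case rate with step-size $\alpha/\sqrt t$ is $\Theta\big((1+\int_{1/T}^1\omega(r)\,dr/r)/\sqrt T\big)$. Thus the logarithm disappears exactly under Dini's condition, and in particular for every Hölder Hessian. We also find a sharp replacement for square-summability. For a Lipschitz Hessian and step-size $t^{-a}$, $0<a\le1$, the loss converges and the last gradient vanishes almost surely on all problems if and only if $a>3/7$. The upper bounds are dimension-free and need neither averaging nor bounded iterates. The lower bounds hold in three dimensions.

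**Index Terms**— adaptive methods, non-convex optimization, step-size, almost sure convergence, lower bounds

## 1. INTRODUCTION

Deep networks are commonly trained by adaptive methods such as ADAM [1] and AMSGRAD [2], often without fixing the number of iterations in advance. Wang et al. [3] proposed GAME, which replaces the exponential weights of ADAM by linear ones. For smooth objectives and bounded gradients, their Theorem 1 bounds a weighted sum of squared gradients, and their Corollary 1 derives the rate $O(1/\log T)$.

Better rates are known for this family. Chen et al. [4] obtained $O(\log T/\sqrt T)$ for AMSGRAD and AdaFom and pointed out the extra logarithm. Zou et al. [5] obtained the same order for polynomial weights. Recent work relaxes the noise and smoothness conditions [6, 7], and [8] shows that ADAGRAD incurs a logarithm in convex function values.

Almost sure convergence on a general smooth objective is classically proved under $\sum_t\alpha_t^2<\infty$ [9]. Slower decay is allowed when the iterates are bounded or coercivity conditions hold [10, 11]. A Lipschitz Hessian gives faster rates for averaged SGD [12], a normalized method [13] and clipped ADAM with averaging [14]. Those results tune the method to a target accuracy, so they do not describe the iterates of a single infinite run.

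We improve the theorem of [3] by identifying how far noise can push the loss uphill during such a run. The answer is a sum $\Psi_T$, which equals $1+\sum_{t\le T}\alpha_t^2$ under the original assumptions and has order $1+\sum_{t\le T}\alpha_t^{7/3}$ for a Lipschitz Hessian. We prove matching upper and lower bounds, and deduce the exact rate and the exact convergence condition. The proofs also cover plain SGD, for which the log-free rate and the threshold $3/7$ appear to be new as well.

We use three earlier ideas. The auxiliary sequence that removes momentum follows [3, 4]. The comparison between an average of gradients and the gradient at an average appears in [12–14]. Drori and Shamir [15] used noise to move SGD uphill. Our main new tool is a deterministic inequality for a moving average whose window is selected, from the whole trajectory, by a fixed-point argument.

## 2. ALGORITHM

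In this section, we recall GAME and isolate the two properties that the analysis needs. All proofs are in the Supplementary Materials.

### 2.1. Notations

Squares, roots and quotients of vectors are element-wise, and $\|\cdot\|$ is the Euclidean or operator norm. We write $f^*=\inf f$, and $A\asymp B$ if $A/B$ lies between two positive constants. Constants may depend on $\beta$, $\epsilon$, the step-size sequence, $f(\theta_1)-f^*$ and the parameters in Assumptions 1–4. They never depend on the iteration count or the dimension.

### 2.2. The GAME Method

As in the non-convex analysis of [3], the domain is $\mathbb R^d$.

> **Algorithm 1** GAME [3]
>
> **Input:** $\theta_1$, step-sizes $\alpha_t>0$, $\beta\in[0,1)$, $\epsilon>0$, $m_0=v_0=0$.
>
> **For** $t=1,2,\dots$, draw a stochastic gradient $g_t$ at $\theta_t$ and set
> $$m_t=\frac{\beta m_{t-1}+(1-\beta)g_t}{1-\beta^t},\qquad v_t=\frac{tv_{t-1}+g_t^2}{t+2},\qquad \theta_{t+1}=\theta_t-\alpha_tD_tm_t,$$
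> where $D_t=\operatorname{diag}\big(1/(\sqrt{v_t}+\epsilon)\big)$.

Throughout, $\alpha_t$ is non-increasing and tends to zero, and $t\alpha_t$ is non-decreasing. We call the schedule **slow** if $\sqrt t\,\alpha_t$ is also non-decreasing. Examples are $\alpha t^{-a}$ with $0<a\le1/2$. A slow schedule is never square-summable.

### 2.3. Stability of the Second-order Estimate

**Lemma 1** *If $\|g_t\|\le M$ for all $t$, there is $\kappa\ge1$ such that*
$$\kappa^{-1}I\preceq D_t\preceq\kappa I,\qquad \|D_t-D_s\|\le C\sqrt{(t-s)/t}\quad(0\le s<t).$$

**Lemma 2** *Under the same condition, let $z_1=\theta_1$ and $z_t=\theta_t-\frac{\beta}{1-\beta}\alpha_{t-1}D_{t-1}m_{t-1}$ for $t\ge2$. Then*
$$z_{t+1}=z_t-\alpha_t(D_{t-1}g_t+o_t),\qquad\|o_t\|\le Ct^{-1/2},\qquad\|z_t-\theta_t\|\le C\alpha_t.\tag{1}$$

For SGD, both conclusions hold with $D_t=I$ and $z_t=\theta_t$.

## 3. NON-CONVEX CONVERGENCE ANALYSIS

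The first three assumptions are those of [3], with independent noise relaxed to conditionally centered noise.

**Assumption 1 (L-smooth)** *$\nabla f$ is $L$-Lipschitz and $f^*>-\infty$.*

**Assumption 2 (Gradient Bound)** *$\|\nabla f(\theta_t)\|\le M$ and $\|g_t\|\le M$ for all $t$.*

**Assumption 3 (Unbiased Estimate)** *$g_t=\nabla f(\theta_t)+\tau_t$, where $\tau_t$ has mean zero given the past.*

A **modulus** is a non-decreasing function $\omega:(0,\infty)\to(0,1]$ such that $\omega(1)=1$ and $\omega(r)/r$ is non-increasing. It is necessarily continuous. Put $\varphi(r)=r\omega(r)$ and $\varphi(0)=0$.

**Assumption 4 (Curvature Modulus)** *For every $x$ there is a matrix $H(x)$ such that*
$$\|\nabla f(x+h)-\nabla f(x)-H(x)h\|\le\rho\,\varphi(\|h\|)\quad\text{for all }h.$$

For $\omega\equiv1$ this adds nothing to Assumption 1: take $H=0$ and $\rho=L$. If the Hessian is $\nu$-Hölder with $0<\nu\le1$, we may take $\omega(r)=\min\{1,r^\nu\}$.

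Define $\delta_t>0$, $\mu_t$ and $\Psi_T$ by
$$\delta_t^2\,\omega(\delta_t)=\alpha_t,\qquad\mu_t=\omega(\delta_t),\qquad\Psi_T=1+\sum_{t=1}^T\alpha_t^2\mu_t.$$

**Theorem 1** *Suppose that Assumptions 1–4 hold and the schedule is slow. For all $1\le S\le T$,*
$$E[f(\theta_T)]-f^*\le C\Psi_T,\qquad\sum_{t=S}^T\alpha_tE\|\nabla f(\theta_t)\|^2\le C\Big(\Psi_S+\sum_{t=S}^T\alpha_t^2\Big).\tag{2}$$
*If $\Psi_\infty<\infty$, then almost surely $f(\theta_t)$ has a finite limit and $\nabla f(\theta_t)\to0$.*

The analyses in [3, 4] charge order $\alpha_t^2$ for every step since the start. In (2), a step before time $S$ costs only $\alpha_t^2\mu_t$.

**Corollary 1** *Suppose that Assumptions 1–4 hold. Let $\alpha_t=\alpha/\sqrt t$ and $I_\omega(T)=1+\int_{1/T}^1\omega(r)\,dr/r$. For every $T$,*
$$\min_{t\le T}E\|\nabla f(\theta_t)\|^2\le\frac1T\sum_{t=1}^TE\|\nabla f(\theta_t)\|^2\le\frac{C\,I_\omega(T)}{\sqrt T}.$$
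*Under Dini's condition $\int_0^1\omega(r)\,dr/r<\infty$, this is $O(1/\sqrt T)$, and also*
$$\limsup_{T\to\infty}\frac1{\sqrt T}\sum_{t=1}^T\|\nabla f(\theta_t)\|^2\le C\quad\text{almost surely}.$$

This schedule uses no knowledge of $T$ or $\omega$.

**Remark 1** If instead $\sum_t\alpha_t^2<\infty$, the conclusions of Theorem 1 follow from the classical descent argument (Section B). This includes $\alpha_t=\alpha/(t+1)$ and recovers the rate $O(1/\log T)$ of [3].

## 4. LOWER BOUNDS

In this section, we show that both $\Psi_T$ and $I_\omega(T)$ have the correct order.

### 4.1. Hard Instances

**Theorem 2** *Fix $\omega$, $\beta$, $\epsilon$ and a slow schedule.*

*(i) There is a problem on $\mathbb R^3$ satisfying Assumptions 1–4 for which, on every sample path, $f(\theta_t)\ge c\Psi_t-C$ for all $t$, with $c>0$.*

*(ii) Let $\alpha_t=\alpha/\sqrt t$. For every large $T$ there is a problem on $\mathbb R^3$ satisfying Assumptions 1–4, with $L,M,\rho$ and $f(\theta_1)-f^*$ bounded independently of $T$, for which, on every sample path,*
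$$\min_{t\le T}\|\nabla f(\theta_t)\|^2\ge c\,I_\omega(T)/\sqrt T.$$

The noise in these problems depends on the past, as Assumption 3 permits. We do not claim the lower bounds for independent noise.

### 4.2. Exact Step-size Condition

Theorem 1, Remark 1 and Theorem 2(i) together give the following.

**Corollary 2** *Consider a slow or square-summable schedule. On all problems satisfying Assumptions 1–4 with modulus $\omega$, GAME almost surely has a convergent loss and a vanishing gradient if and only if $\sum_t\alpha_t^2\mu_t<\infty$. Otherwise its loss tends to $+\infty$ on some problem in $\mathbb R^3$.*

| $\omega(r)$ for $r\le1$ | Worst-case rate for $\alpha/\sqrt t$ | Convergence for $\alpha t^{-a}$, $0<a\le1$ |
|---|---|---|
| $1$ (no Hessian assumption) | $\log T/\sqrt T$ | iff $a>1/2$ |
| $1/\log(e/r)$ | $\log\log T/\sqrt T$ | iff $a>1/2$ |
| $r^\nu$ (Hölder Hessian) | $1/\sqrt T$ | iff $a>(2+\nu)/(4+3\nu)$ |
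| $r$ (Lipschitz Hessian) | $1/\sqrt T$ | iff $a>3/7$ |

**Table 1.** Special cases of Theorems 1 and 2.

## 5. CONCLUSIONS

We determined the worst-case growth of the loss of GAME under slow schedules, for every curvature modulus. This shows exactly when the logarithm in the horizon-free rate disappears and how far square-summability can be relaxed. Our bounds retain the bounded-gradient assumption of [3], and we have not optimized their dependence on $\beta$ and $\epsilon$.

## 6. REFERENCES

[1] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *ICLR*, 2015.

[2] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *ICLR*, 2018.

[3] D. Wang, H. Zhang, T. Xu, F. Shang, H. Liu, Y. Liu, and S. Shen, "GAME: A globally adaptive method for training deep neural networks."

[4] X. Chen, S. Liu, R. Sun, and M. Hong, "On the convergence of a class of Adam-type algorithms for non-convex optimization," arXiv:1808.02941, 2018.

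[5] F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu, "A sufficient condition for convergences of Adam and RMSProp," arXiv:1811.09358, 2018.

[6] Z. Liu, "Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad," arXiv:2605.18694, 2026.

[7] R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, and Y. Zhang, "Adam under generalized smoothness with second-moment-type stochastic gradients," arXiv:2609.37787, 2026.

[8] W. Ou and X. Wang, "Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds," arXiv:2609.32729, 2026.

[9] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, 2000.

[10] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, 1999.

[11] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher, "On the almost sure convergence of stochastic gradient descent in non-convex problems," in *NeurIPS*, 2020.

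[12] C. Fang, Z. Lin, and T. Zhang, "Sharp analysis for nonconvex SGD escaping from saddle points," arXiv:1902.00247, 2019.

[13] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," arXiv:2002.03305, 2020.

[14] K. Ahn and A. Cutkosky, "Adam with model exponential moving average is effective for nonconvex optimization," arXiv:2405.18199, 2024.

[15] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *ICML*, 2020.

---

# Supplementary Materials

## A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In each coordinate, induction gives $0\le v_t\le M^2$. This yields the spectral bounds and $|v_t-v_{t-1}|\le2M^2/(t+2)$. Hence $|v_t-v_s|\le C(t-s)/t$: sum the increments if $s\ge t/2$, and use boundedness otherwise. Finally, $\|D_t-D_s\|\le\epsilon^{-2}\|v_t-v_s\|_\infty^{1/2}$. ∎

**Proof of Lemma 2.** Induction gives $\|m_t\|\le M\prod_{i\le t}(1-\beta^i)^{-1}\le C$. The momentum update is equivalent to
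$$m_t=g_t+\frac{\beta}{1-\beta}(m_{t-1}-m_t)+\frac{\beta^t}{1-\beta}m_t.$$
With $\alpha_0=\alpha_1$, substitution gives the recursion in (1), where
$$o_t=(D_t-D_{t-1})g_t+\frac\beta{1-\beta}\Big(D_t-\frac{\alpha_{t-1}}{\alpha_t}D_{t-1}\Big)m_{t-1}+\frac{\beta^t}{1-\beta}D_tm_t.$$
Both bounds follow from Lemma 1 and $1\le\alpha_{t-1}/\alpha_t\le1+2/t$. ∎

## B. Basic Descent Inequality

Let $X_t=-\alpha_t\langle\nabla f(\theta_t),D_{t-1}\tau_t\rangle$, which is a martingale difference. Smoothness and (1) give
$$f(z_{t+1})\le f(z_t)-\alpha_t\langle\nabla f(\theta_t),D_{t-1}g_t+o_t\rangle+C\alpha_t^2.$$
Applying Young's inequality to the term with $o_t$, and using $\alpha_t/t\le\alpha_t^2/\alpha_1$, we get
$$f(z_{t+1})\le f(z_t)-\frac{\alpha_t}{2\kappa}\|\nabla f(\theta_t)\|^2+X_t+C\alpha_t^2.\tag{3}$$
We also have
$$|f(z_t)-f(\theta_t)|\le C\alpha_t,\qquad\|\nabla f(\theta_{t+1})-\nabla f(\theta_t)\|\le C\alpha_t.\tag{4}$$

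**Proof of Remark 1.** If $\sum_t\alpha_t^2<\infty$, summing (3) gives (2). The non-negative supermartingale $f(z_t)-f^*+C\sum_{i\ge t}\alpha_i^2$ converges, and $\sum_t\alpha_t\|\nabla f(\theta_t)\|^2<\infty$ almost surely.

By (4) and $\sum_t\alpha_t=\infty$, a gradient of norm at least $\eta$ starts a run of steps of total size at least $\eta/(2C)$ on which the norm is at least $\eta/2$. For each $\eta>0$ this can therefore happen only finitely often. ∎

## C. A Pathwise Inequality

We study a deterministic method that evaluates gradients at displaced points. The usual argument charges a displacement of size $r$ at the rate $r^2$. The next result charges only $\varphi(r)^2$.

**Proposition 1** *Suppose that Assumptions 1 and 4 hold, and let $\Lambda\ge1$. There are $\bar a\in(0,1/2]$ and $C_0$, depending only on $L,\rho,\Lambda$, with the following property.*

*For $0\le t\le N$, let $a_t\in(0,\bar a]$ and $\delta_t\in(0,1]$, let $P_t$ be symmetric with spectrum in $[1/\Lambda,\Lambda]$, and let $x_t,p_t,b_t$ be vectors. Assume, for $t<N$, that $a_t\le2a_{t+1}$, $\delta_{t+1}\le\delta_t$, and*
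$$p_{t+1}=p_t-a_tP_t(\nabla f(x_t)+b_t),\qquad\|P_{t+1}-P_t\|\le\Lambda a_t\omega(\delta_t).$$
*Put $r_t=\delta_t+\|x_t-p_t\|$ and*
$$\mathcal E=1+f(p_0)-f^*+\sum_{t=0}^Na_t\big(\varphi(r_t)^2+\|b_t\|^2\big).$$
*Then there are points $y_0=p_0,y_1,\dots,y_{N+1}$ such that*
$$\sum_{t=0}^N\Big(|f(y_{t+1})-f(y_t)|+a_t\omega(\delta_t)^2\|x_t-y_t\|^2\Big)\le C_0\mathcal E.\tag{5}$$

**Proof.** Let $K\ge4$ be a constant to be fixed at the end, and set $\bar a=\min\{1/(2K),1/(2\Lambda L)\}$. In this proof $C$ depends only on $L,\rho,\Lambda$, and not on $K$. Unmarked sums run over $0\le t\le N$. Define
$$\Omega(V)=\omega(\sqrt V),\qquad Q(V)=\int_0^V\Omega(s)\,ds.$$
The function $Q$ is convex, and $\Omega(sV)\ge s\Omega(V)$ for $0<s\le1$.

**Part 1: choice of the window.** Given $w\in[0,1]^{N+1}$, put $\lambda_t=Ka_tw_t\le1/2$. Starting from $y_0=p_0$ and $V_0=1$, define forwards
$$q_t=x_t-y_t,\qquad y_{t+1}=y_t+\lambda_tq_t,\qquad V_{t+1}=(1-a_tw_t)V_t+\lambda_t(\|q_t\|^2+r_t^2).$$
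By induction all $V_t$ are positive, and $V_t\ge\delta_t^2$ for $t\le N$. Next define backwards
$$U_{N+1}=V_{N+1},\qquad U_t=\max\{V_t,\ (1-a_t\Omega(U_{t+1}))U_{t+1}\}.$$

The map $w\mapsto(\Omega(U_t))_{t\le N}$ is a continuous self-map of the cube. By Brouwer's theorem it has a fixed point, which we use from now on. Set $w_{N+1}=\Omega(U_{N+1})$. Then $w_0=1$, and $w_t\ge\Omega(V_t)\ge\omega(\delta_t)$ for $t\le N$.

If $U_t>V_t$, then $U_{t+1}\ge U_t$. If $U_t=V_t$, then $U_{t+1}\ge V_{t+1}\ge(1-a_tw_t)U_t$. In both cases $w_{t+1}\ge(1-a_tw_t)w_t$. The backward recursion gives $w_t\ge(1-a_tw_{t+1})w_{t+1}$. Therefore
$$\tfrac12\le w_{t+1}/w_t\le2,\qquad|w_{t+1}-w_t|\le2a_tw_tw_{t+1}.\tag{6}$$

**Part 2: cost of the window.** Let
$$\mathcal R=\sum a_tw_t^2r_t^2,\qquad\mathcal S=\mathcal R+\sum a_tw_t^2\|q_t\|^2.$$
Pass from $V_t$ to $(1-a_tw_t)V_t\ge V_t/2$, and then to $V_{t+1}$. Since $\Omega(V_{t+1})\le2w_t$,
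$$Q(V_{t+1})-Q(V_t)\le-\tfrac12a_t\Omega(V_t)^2V_t+2Ka_tw_t^2(\|q_t\|^2+r_t^2).$$
Summation yields
$$Q(V_{N+1})+\tfrac12\sum a_t\Omega(V_t)^2V_t\le1+2K\mathcal S.$$

Convexity gives $Q(U_{t+1})-Q(U_t)\ge w_t(U_{t+1}-U_t)$. The right side is at least $a_tw_t^2U_t$ when $U_t>V_t$, and at least $-a_tw_t^2U_t$ when $U_t=V_t$. Summing, we obtain
$$\sum a_tw_t^2U_t\le Q(V_{N+1})+2\sum a_t\Omega(V_t)^2V_t\le4+8K\mathcal S.\tag{7}$$

For each $t$, either $r_t\le\sqrt{U_t}/K$ or $w_t\le\omega(Kr_t)\le K\omega(r_t)$. Hence (7) implies
$$K^2\mathcal R\le4+8K\mathcal S+K^4\mathcal E.\tag{8}$$

**Part 3: the average nearly follows the gradient.** Put
$$B_t=P_t^{-1},\quad u_t=x_t-p_t,\quad e_t=p_t-y_t=q_t-u_t,\quad Z_t=\nabla f(y_t)+Kw_tB_te_t.$$
Apply Assumption 4 at $y_t$ with the increments $q_t$ and $\lambda_tq_t$. The matrix $H(y_t)$ cancels, leaving
$$\nabla f(y_{t+1})=(1-\lambda_t)\nabla f(y_t)+\lambda_t\nabla f(x_t)+\lambda_tj_t,\qquad\|j_t\|\le2\rho\varphi(\|q_t\|).$$
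For $t<N$ we also have
$$e_{t+1}=(1-\lambda_t)e_t-a_tP_t(\nabla f(x_t)+b_t)-\lambda_tu_t.$$
On combining these identities, $\nabla f(x_t)$ cancels:
$$Z_{t+1}=(1-\lambda_t)Z_t+\lambda_t(j_t+n_t),\qquad n_t=-b_t-Kw_tB_tu_t+\frac{(w_{t+1}B_{t+1}-w_tB_t)e_{t+1}}{a_tw_t}.$$
By (6) and $\|B_{t+1}-B_t\|\le\Lambda^3a_tw_t$,
$$\|n_t\|\le\|b_t\|+K\Lambda w_tr_t+Cw_{t+1}\|e_{t+1}\|.$$
Since $a_t\le2a_{t+1}$, it follows that
$$\sum_{t<N}a_t\|n_t\|^2\le C(\mathcal E+K^2\mathcal R+\mathcal S).\tag{9}$$

Write $Z_t=J_t+Y_t$, where
$$J_t=\sum_{s<t}\pi_{t,s}j_s,\qquad\pi_{t,s}=\lambda_s\prod_{s<i<t}(1-\lambda_i).$$
These weights satisfy $\sum_s\pi_{t,s}\le1$ and $\sum_s\pi_{t,s}\|q_s\|^2\le V_t\le U_t$. Both $\varphi(r)$ and $r^2/\varphi(r)$ are non-decreasing, so $\varphi(r)\le\varphi(R)(1+r^2/R^2)$ for all $R>0$. Taking $R=\sqrt{U_t}$ gives
$$\|J_t\|\le4\rho w_t\sqrt{U_t}.\tag{10}$$

The other part satisfies $Y_{t+1}=(1-\lambda_t)Y_t+\lambda_tn_t$, with $\|Y_0\|^2=\|\nabla f(p_0)\|^2\le2L\mathcal E$. By (6), $1/w_{t+1}\le(1+2a_tw_t)/w_t$. Convexity of the squared norm then gives
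$$\frac{\|Y_{t+1}\|^2}{w_{t+1}}\le\frac{\|Y_t\|^2}{w_t}-\frac K2a_t\|Y_t\|^2+2Ka_t\|n_t\|^2.$$
Summing over $t<N$ and using $Ka_N/2\le1/w_N$, we get $\sum a_t\|Y_t\|^2\le\|Y_0\|^2+4\sum_{t<N}a_t\|n_t\|^2$. Together with (7)–(10), this shows
$$\sum a_t\|Z_t\|^2\le C(K^4\mathcal E+K\mathcal S).\tag{11}$$

**Part 4: descent.** Insert $\nabla f(y_t)=Z_t-Kw_tB_t(q_t-u_t)$ into the smoothness inequality. Young's inequality and $La_t\le1/(2\Lambda)$ give
$$f(y_{t+1})-f(y_t)\le-\frac{K^2}{2\Lambda}a_tw_t^2\|q_t\|^2+\Lambda a_t\big(\|Z_t\|+K\Lambda w_tr_t\big)^2.\tag{12}$$
Sum (12), use $f\ge f^*$, and apply (8) and (11). The result is
$$K^2\mathcal S\le C(K^4\mathcal E+K\mathcal S).$$

Now fix $K=\max\{4,2C\}$. Then $\mathcal S=O(\mathcal E)$, which bounds the second term of (5). By (8), (11) and (12), the positive increments of $f(y_t)$ sum to $O(\mathcal E)$. Since $f(y_{N+1})\ge f^*$, so do the absolute values of the negative increments. ∎

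## D. Proof of Theorem 1

The definitions imply, once $\alpha_t\le1$, that
$$\alpha_t^{1/2}\le\delta_t\le\alpha_t^{1/3}\le\mu_t,\qquad\varphi(\delta_t)^2=\alpha_t\mu_t\ge ct^{-2/3},\qquad\frac{\delta_t^2}{\delta_{t+1}^2}\le\frac{\alpha_t}{\alpha_{t+1}}\le\sqrt{1+\frac1t}.\tag{13}$$
We work from a sufficiently large deterministic time $t_0$. The loss up to any fixed time is bounded by a constant, because the updates are bounded.

**Part 1: filtering the noise.** Let $\xi_{t_0}=0$ and
$$\xi_{t+1}=(1-\alpha_t\mu_t)\xi_t+\alpha_tD_{t-1}\tau_t.$$
The last term is conditionally centered and has norm $O(\alpha_t)$. Expand the fourth power, and use $\alpha_t^2=\alpha_t\mu_t\delta_t^2$ and Young's inequality:
$$\begin{aligned}E\|\xi_{t+1}\|^4&\le(1-\alpha_t\mu_t)E\|\xi_t\|^4+C(\alpha_t^2E\|\xi_t\|^2+\alpha_t^4)\\&\le(1-\alpha_t\mu_t/2)E\|\xi_t\|^4+C\alpha_t\mu_t\delta_t^4.\end{aligned}$$
By (13), we may assume $\alpha_t\mu_t\ge4/t$. Then $W_t=E\|\xi_t\|^4/\delta_t^4$ satisfies $W_{t+1}\le(1-\alpha_t\mu_t/4)W_t+C\alpha_t\mu_t$. Hence
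$$E\|\xi_t\|^4\le C\delta_t^4.\tag{14}$$

**Part 2: applying Proposition 1.** Let $P_t$ interpolate $D_t$ linearly between the times $\lceil k^{3/2}\rceil$, $k\ge1$. Near time $t$ their spacing is of order $t^{1/3}$. Lemma 1 and (13) give
$$\|P_t-D_{t-1}\|\le Ct^{-1/3},\qquad\|P_{t+1}-P_t\|\le Ct^{-2/3}\le C\alpha_t\mu_t.$$
The matrix $P_t$ depends on future samples, which is allowed because Proposition 1 is deterministic.

For $p_t=z_t+\xi_t$, equation (1) becomes $p_{t+1}=p_t-\alpha_tP_t(\nabla f(\theta_t)+b_t)$, where
$$b_t=P_t^{-1}\big[(D_{t-1}-P_t)\nabla f(\theta_t)+o_t+\mu_t\xi_t\big].$$
Take $x_t=\theta_t$ and $a_t=\alpha_t$ on $[t_0,T]$, with $t_0$ so large that $\alpha_{t_0}\le\bar a$. We have $\delta_t\le r_t\le C\delta_t+\|\xi_t\|$ and $\varphi(r_t)\le\varphi(\delta_t)(r_t/\delta_t)^2$. Thus (13) and (14) yield
$$E[\varphi(r_t)^2+\|b_t\|^2]\le C\alpha_t\mu_t.$$

The quantity $\mathcal E=\mathcal E_T$ of Proposition 1 therefore satisfies $E\mathcal E_T\le C\Psi_T$. Since $\alpha_t\mu_t^2\ge\alpha_t^{5/3}$, every sample path admits points $y_t$, with $y_{t_0}=z_{t_0}$, such that
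$$\sum_{t=t_0}^T\Big(|f(y_{t+1})-f(y_t)|+\alpha_t^{5/3}\|\theta_t-y_t\|^2\Big)\le C\mathcal E_T.\tag{15}$$
We will also use
$$|f(\theta_t)-f(y_t)|\le M\|\theta_t-y_t\|+\tfrac L2\|\theta_t-y_t\|^2.\tag{16}$$

**Part 3: bounds in expectation.** The series $\sum_t\alpha_t^{5/3}$ diverges. So, for all but finitely many $T$, there is $T'\ge t_0$ with $1\le\sum_{t=T'}^T\alpha_t^{5/3}\le2$. By (15) and (16),
$$\sum_{t=T'}^T\alpha_t^{5/3}(f(\theta_t)-f^*)\le C\mathcal E_T.$$
This inequality does not involve $y_t$, so no measurable choice of the fixed point is needed.

Taking expectations gives a deterministic $t\in[T',T]$ with $Ef(\theta_t)-f^*\le C\Psi_T$. Since $\sum_{i=T'}^T\alpha_i^2\le2$, inequalities (3) and (4) carry this bound to time $T$. This proves the first part of (2). Summing (3) from $S$ to $T$ proves the second.

**Part 4: almost sure convergence.** Assume $\Psi_\infty<\infty$. Then $\sum_t\alpha_t^{7/3}<\infty$ by (13), so monotonicity gives $\alpha_t\le Ct^{-3/7}$.

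We have $|X_t|\le2\kappa M\alpha_t\|\nabla f(\theta_t)\|$. By Hoeffding's lemma, for $\lambda=1/(8\kappa^3M^2\alpha_S)$ the process
$$\exp\Big(\lambda\sum_{t=S}^{T}\big[X_t-\tfrac{\alpha_t}{4\kappa}\|\nabla f(\theta_t)\|^2\big]\Big),\qquad T\ge S,$$
is a supermartingale of mean at most one. By the maximal inequality, the inner sum ever exceeds $\sqrt{\alpha_S}$ with probability at most $\exp(-c/\sqrt{\alpha_S})$. These probabilities are summable in $S$. The Borel–Cantelli lemma and (3) show that almost surely, for all large $S$ and all $T\ge S$,
$$f(z_T)-f(z_S)+\frac1{4\kappa}\sum_{t=S}^{T-1}\alpha_t\|\nabla f(\theta_t)\|^2\le C\sum_{t=S}^{T-1}\alpha_t^2+\sqrt{\alpha_S}.\tag{17}$$

Also $\mathcal E_\infty<\infty$ almost surely. Fix a path with both properties. For each $t$, the point $y_t$ in (15) remains bounded as $T\to\infty$. A diagonal subsequence and Fatou's lemma give an infinite sequence satisfying (15) with $T=\infty$. In particular, $f(y_t)$ has a finite limit $f_\infty$.

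Divide the times $t\ge t_0$ into consecutive blocks $\mathcal I_k$ with $1\le\sum_{\mathcal I_k}\alpha_t^{5/3}\le2$. Then $\sum_{\mathcal I_k}\alpha_t^2\to0$. By (15), there are $i_k\in\mathcal I_k$ with $\|\theta_{i_k}-y_{i_k}\|\to0$. Hence $f(z_{i_k})\to f_\infty$ by (4) and (16). For $i_k\le t\le i_{k+1}$, inequality (17) gives
$$f(z_{i_{k+1}})-o(1)\le f(z_t)\le f(z_{i_k})+o(1).$$
Thus $f(z_t)$ and $f(\theta_t)$ converge to $f_\infty$.

Applying (17) again shows that $\sum_{\mathcal I_k\cup\mathcal I_{k+1}}\alpha_t\|\nabla f(\theta_t)\|^2\to0$. If $\|\nabla f(\theta_t)\|\ge\eta$ for some $t\in\mathcal I_k$, then (4) and $\sum_{\mathcal I_{k+1}}\alpha_t\ge1$ bound this sum below by $(\eta/2)^2\min\{1,\eta/(2C)\}$. Therefore $\nabla f(\theta_t)\to0$. ∎

**Proof of Corollary 1.** By (13), $c\,\omega(t^{-1/4})\le\mu_t\le C\omega(t^{-1/6})$. For fixed $b\in(0,1]$, comparison with an integral gives $1+\sum_{t\le T}\omega(t^{-b})/t\asymp I_\omega(T^b)$. Since $I_\omega$ is concave as a function of $\log T$, we have $bI_\omega(T)\le I_\omega(T^b)\le I_\omega(T)$. Consequently,
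$$\Psi_T\asymp I_\omega(T)\asymp\Psi_{\lfloor\sqrt T\rfloor}.\tag{18}$$

By (2), $\sum_{t=S}^{2S}E\|\nabla f(\theta_t)\|^2\le C\sqrt S\,\Psi_S$. Summing over dyadic $S\le T$ proves the first claim. Under Dini's condition $f(z_t)$ converges, so (17) gives $\sum_{t=S}^{2S}\|\nabla f(\theta_t)\|^2\le C\sqrt S$ for all large $S$, almost surely. A second dyadic summation completes the proof. ∎

## E. Proof of Theorem 2

We write points as $(s,y)\in\mathbb R\times\mathbb R^2$. A gentle slope carries $s$ through a sequence of cells. In each cell, the gradient pulls $y$ towards the axis, and noise then lifts it onto a higher plateau.

Take $M=2$ and the corresponding $\kappa$. We choose, in this order, a small $\eta\le1/24$, a small $b\le1$, the constant $N=30\kappa/(\eta b)$, and a large time $t_1$. In Parts 1–3, $o(1)$ means convergence to zero as $t_1\to\infty$, uniformly over cells and sample paths.

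**Part 1: the objective.** Set $s_1=0$ and
$$a_k=\alpha_{t_k},\qquad\ell_k=\delta_{t_k},\qquad h_k=ba_k,\qquad\gamma_k=\eta h_k/\ell_k=\eta b\varphi(\ell_k),$$
$$t_{k+1}=t_k+\Big\lceil\frac N{a_k\omega(\ell_k)}\Big\rceil,\qquad s_{k+1}=s_k+6\ell_k.$$
By (13), $t_{k+1}/t_k=1+o(1)$. We may therefore assume that $a_{k+1}/a_k$, $\ell_{k+1}/\ell_k$ and $\gamma_{k+1}/\gamma_k$ lie in $[0.9,1]$. Moreover, with sums over $t_k\le t<t_{k+1}$,
$$\sum\alpha_t\le\frac{2N}{\omega(\ell_k)},\qquad\sum\alpha_t^2\le2N\ell_k^2,\qquad\sum\alpha_t^2\mu_t\le2Na_k.\tag{19}$$
Since $\sum_t\alpha_t^2=\infty$ and $\ell_k\le1$, the middle bound shows that $s_k\to\infty$.

Let $\zeta$ be a smooth non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $u\in\mathbb R^2$, put $G(u)=e^{-\|u\|^2}$ and $\chi(u)=\zeta(\|u\|-2)$. Define
$$F(\sigma,u)=-\tfrac14\big[\zeta(\sigma)G(u)+\zeta(\sigma-2)(1-G(u))\big]+\zeta(\sigma-3)\chi(u)+\zeta(\sigma-5)(1-\chi(u)).$$
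Then $F\ge-1/4$, with $F=0$ for $\sigma\le0$ and $F=3/4$ for $\sigma\ge6$.

Cell $k$ is the slab $s_k\le s\le s_{k+1}$. On it let $\gamma(s)=\gamma_k+(\gamma_{k+1}-\gamma_k)\zeta((s-s_k)/\ell_k)$, and let $\gamma(s)=\gamma_1$ for $s\le0$. The objective is
$$f(s,y)=-\int_0^s\gamma(r)\,dr+\sum_{k\ge1}h_kF\Big(\frac{s-s_k}{\ell_k},\frac y{\ell_k}\Big).$$

On cell $k$, its derivatives of order $j=1,2,3$ are $O(h_k/\ell_k^j)$, and $h_k/\ell_k^2=b\omega(\ell_k)$. Hence the Hessian is bounded, and $\|\nabla f\|\le1$ for large $t_1$. At two points of this cell at distance $r$, the Hessians differ by at most
$$C\omega(\ell_k)\min\{1,r/\ell_k\}\le C\omega(r).$$
The Hessian vanishes on the cell boundaries and for $s\le0$. The same estimate therefore holds for all pairs of points, which gives Assumption 4.

Finally, $f\ge0$ for $s\le0$, and
$$f\ge\tfrac12\sum_{j<k}h_j-h_k\ge-1\quad\text{on cell }k.\tag{20}$$

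**Part 2: the noise.** There is no noise before time $t_1$. Since $f$ is linear for $s\le0$, we can place $\theta_1$ on the negative $s$-axis so that $z_{t_1}=0$. The iterates up to that time move to the right and do not pass $z_{t_1}$, so they stay in the linear region.

While $z_t$ is in cell $k$, write $z_t=(s_k+\ell_k\sigma_t,\ell_ku_t)$. From the first time that $\sigma_t\ge4$ until the first subsequent time that $\|u_t\|\ge4$, let
$$\tau_t=\pm\kappa^{-1}D_{t-1}^{-1}(0,e_t).$$
Here the sign is a fresh fair coin, and $e_t$ is a unit vector perpendicular to $u_t$, chosen by a fixed rule. At all other times $\tau_t=0$. Since $\|\tau_t\|\le1$, Assumptions 2 and 3 hold.

**Part 3: crossing a cell.** Let $T_k$ be the first time from $t_1$ on at which $z_t$ enters cell $k$. We prove by induction that
$$T_k\le t_k,\qquad\alpha_{T_k}\le C_1a_k,\qquad\|u_{T_k}\|\le5,\qquad\sigma_{T_k}=o(1),\tag{21}$$
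where $C_1\ge1$, fixed below, does not depend on $k$ or $t_1$. This is clear for $k=1$.

Consider the steps in cell $k$ with $T_k\le t<t_{k+1}$. For them $0.9a_k\le\alpha_t\le C_1a_k$. Put $\Delta_t=\alpha_th_k/\ell_k^2=b\alpha_t\omega(\ell_k)$. Equation (1) gives
$$z_{t+1}=z_t-\alpha_tD_{t-1}(\nabla f(z_t)+\tau_t)+O(\alpha_t^2).$$
Since $\alpha_t\ell_k/h_k\le C_1\ell_k/b=o(1)$, in cell coordinates this reads
$$(\sigma,u)_{t+1}=(\sigma,u)_t-\Delta_t\Big[D_{t-1}\big(\nabla F-(\eta\gamma/\gamma_k,0)\big)+o(1)\Big]-\frac{\alpha_t}{\ell_k}D_{t-1}\tau_t.\tag{22}$$

Each step in (22) has length $o(1)$. Where $\partial_\sigma F\le0$, the increment of $\sigma$ lies between $\eta\Delta_t/(4\kappa)$ and $C\Delta_t$. Where $\partial_\sigma F=0$, it is at most $2\kappa\eta\Delta_t$. As long as $\partial_\sigma F\le0$ along the path, the sum of $\Delta_t$ within the cell is at most $25\kappa/\eta$, so the errors in (22) accumulate to $o(1)$. We check this sign condition in four stages.

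1. For $0\le\sigma\le3$, we have $\partial_\sigma F\le0$ and $\nabla_uF=\frac12(\zeta(\sigma)-\zeta(\sigma-2))G(u)u$. Thus $\|u\|\le6$ throughout. On $1\le\sigma\le2$,
$$\|u_{t+1}\|\le\big(1-e^{-36}\Delta_t/(2\kappa)\big)\|u_t\|+o(1)\Delta_t.$$
There $\partial_\sigma F=0$, so crossing this interval takes $\sum\Delta_t\ge1/(3\kappa\eta)$. For small $\eta$, we reach $\sigma=3$ with $\|u\|\le1$.

2. For $3\le\sigma\le4$ and $\|u\|\le2$, the function $F$ is constant. Hence $u$ changes by $o(1)$.

3. For $4\le\sigma\le5$, we have $\partial_\sigma F=0$. While the noise is active, orthogonality gives, for either sign,
$$\|u_{t+1}\|^2\ge\|u_t\|^2+\frac{\alpha_t^2}{\kappa^2\ell_k^2}-C\Delta_t\ge\|u_t\|^2+\Big(\frac{0.9}{b\kappa^2}-C\Big)\Delta_t,$$
where $C$ does not depend on $b$. Crossing this interval also takes $\sum\Delta_t\ge1/(3\kappa\eta)$. For small $b$, the radius therefore reaches $4$ before $\sigma$ reaches $5$.

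4. After that, the noise is off, and $F$ is constant for $\sigma\ge4$, $\|u\|\ge3$. The radius stays at $4+o(1)$ until the cell is left.

Since $\Delta_t\ge0.9ba_k\omega(\ell_k)$, staying in the cell for $t_{k+1}-t_k$ steps would give $\sum\Delta_t\ge27\kappa/\eta$, which is impossible. Hence $T_{k+1}\le t_{k+1}$. The last two conditions in (21) follow from stage 4, the step length and $\ell_{k+1}\ge0.9\ell_k$.

It remains to bound $\alpha_{T_{k+1}}$. The upper bound on the increments of $\sigma$ shows that crossing cell $j$ takes $\sum\alpha_t\ge c/\omega(\ell_j)$. By (19), there is $c_1\in(0,1]$, independent of $t_1$ and $C_1$, such that
$$\sum_{t<T_{k+1}}\alpha_t\ge c_1\sum_{t<t_{k+1}}\alpha_t.$$
A slow schedule satisfies $t\alpha_t/2\le\sum_{i<t}\alpha_i\le2t\alpha_t$ for $t\ge2$, and $t\alpha_t^2$ is non-decreasing. Therefore
$$T_{k+1}\alpha_{T_{k+1}}\ge\tfrac{c_1}4t_{k+1}a_{k+1},\qquad T_{k+1}\alpha_{T_{k+1}}^2\le t_{k+1}a_{k+1}^2.$$
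Dividing completes the induction with $C_1=4/c_1$.

**Part 4: proof of (i).** Fix $t_1$ as above. If $T_k\le t<T_{k+1}$, then $t<t_{k+1}$, and (19) gives $\Psi_t\le\Psi_{t_1}+2N\sum_{j\le k}a_j$. By (20) and (4), $f(\theta_t)\ge c\Psi_t-C$. Enlarging $C$ covers $t<t_1$.

**Part 5: proof of (ii).** For large $T$, choose $k$ with $t_k\le\sqrt T<t_{k+1}$. Put $\gamma_*^2=c_2\Psi_T/\sqrt T$, with a small constant $c_2>0$. By (13), $\gamma_k^2\ge cT^{-1/3}$, so $\gamma_*/\gamma_k\to0$ as $T\to\infty$.

Keep $f$ for $s\le s_k$. Beyond $s_k$, use no noise and let $f$ depend only on $s$. Its slope changes from $-\gamma_k$ to $-\gamma_*$ over a length $\ell_k$, stays at $-\gamma_*$ until $f=-3$, and changes to zero over a unit length. Both transitions use $\zeta$. Assumptions 1–4 hold uniformly in $T$, the starting point is unchanged, and $f^*\ge-4$. By (18)–(20), the ramp of constant slope has length at least $c\Psi_T/\gamma_*$.

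Before time $t_1$, we have $\partial_sf(\theta_t)=-\gamma_1$. While $z_t$ is in cell $j<k$, Part 3 still applies and gives
$$\partial_sf(\theta_t)\le-\gamma_j/2+O(\alpha_t)\le-\gamma_j/4\le-\gamma_*.$$
At time $T_k$, the iterate is within $O(a_k)$ of the plane $s=s_k$, on which the slope is $-\gamma_k$, and $a_k/\gamma_k\to0$. The first coordinate of $\theta_t$ increases as long as all past gradients have a negative first coordinate. Hence $\partial_sf(\theta_t)\le-\gamma_*$ until the end of the ramp.

By (1), the distance travelled along the ramp up to time $T$ is at most
$$C+C\sum_{t\le T}\alpha_t(\gamma_*+\alpha_t)\le C(\gamma_*\sqrt T+\log T)=\frac{C(c_2\Psi_T+\gamma_*\log T)}{\gamma_*}.$$
For small $c_2$ and large $T$, this is less than the length of the ramp. Therefore $\|\nabla f(\theta_t)\|^2\ge\gamma_*^2$ for all $t\le T$, and (18) finishes the proof. ∎
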